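# Sparse Recovery with Ill-Conditioned Non-linear Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing recovery guarantees for sparse non-linear Fourier feature (NFF) models with signed coefficients require weakly correlated features. We ask whether basis pursuit needs this. For $N$ Gaussian frequencies in dimension $d\ge(\ln N)^{3+c}$, it does not. A $D$-sparse vector with random phases has the sharp threshold of $D\ln(N/D)$ data points for every rotation-invariant input distribution at every scale, even when the kernel matrix tends to rank one. For real signs, the bandwidth changes the threshold by a factor between one and two, which we compute for the Gaussian kernel. The exponent 3 is optimal: below it, the same recovery problem can require more than $D\operatorname{polylog}N$ data points.

**Index Terms:** Random Fourier features, basis pursuit, phase transition, kernel bandwidth, flat limit.

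## 1. Introduction

Random Fourier features [2] give a simple model for a non-linear relation between inputs and responses. Özçelikkale [1] bounded the number of data points from which basis pursuit recovers a $D$-sparse model of this type. The bound depends on the condition number of the kernel matrix $K$ of the input distribution. It applies only when the off-diagonal entries of $K$ are below $D^{-1/2}$.

This excludes a standard normalization. If the inner product of an input and a frequency is of order one, then so are all entries of $K$, and the condition number is at least of order $N$. It is natural to ask how many additional data points such a kernel costs. We show that in high dimensions, with random phases, it costs none to first order. We also find the dimension at which this stops being true.

*Related work and contributions:* Take inputs from $\mathcal N(0,\sigma^2I_d)$ and standard Gaussian frequencies. The coherence analysis of [3] needs at least of order $D^2$ data points. The restricted isometry analysis of [4] needs $D$ times four logarithmic factors; see also [5]. Like [1], both require $\sigma^2d\gtrsim\ln D$. Sharp thresholds are known for real and complex Gaussian matrices [6,7], and recently for several tight frames at a fixed undersampling ratio [8]. We remove the condition on $\sigma$ altogether, determine the leading constant, and prove a matching converse.

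The proof uses several earlier ideas: preconditioning in sparse regression [9], whitening of random features [10], splitting features by polynomial degree together with hypercontractivity [11], and the polynomial limit of exponential spaces [12]. Others are credited where they appear.

*Notation:* We write $\mathrm j=\sqrt{-1}$ and $L=\ln N$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. The $\ell_1$-norm is $\|\cdot\|_1$, while $\|\cdot\|_p$ with $p\ge2$ is the $L^p$-norm of a random variable. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The polynomials of degree at most $r$ form the space $\mathcal P_r$, of dimension $n_r=\binom{d+r}{r}$. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero.

## 2. Signal Model and Problem Statement

Let $\omega_1,\dots,\omega_N$ be i.i.d. with law $\gamma$. Let $x_1,\dots,x_M$ be i.i.d. inputs, independent of the frequencies. We observe $Z\bar\theta$, where $Z_{ml}=N^{-1/2}e^{-\mathrm jx_m^T\omega_l}$, and solve

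$$\min_{\theta\in\mathbb C^N}\|\theta\|_1\quad\text{s.t.}\quad Z\theta=Z\bar\theta.\tag{1}$$

The support of $\bar\theta$ is a fixed set $\mathcal D$ of size $D$, and the non-zero magnitudes are arbitrary. As in [1], the signs $\epsilon_i=\bar\theta_i/|\bar\theta_i|$ are i.i.d. and independent of $Z$. They are either *Steinhaus* (uniform on the unit circle) or *Rademacher* (uniform on $\pm1$).

Let $P_{\rm rec}$ be the probability that $\bar\theta$ is the unique solution of (1). We fix $c\in(0,1/2)$, let $N\to\infty$, and assume throughout that

$$N^c\le D\le N^{1-c}.$$

Put $M_0=D\ln(N/D)$. The dimension and the input distribution may depend on $N$.

## 3. Performance Guarantees

### 3.1. Preliminaries: Kernel Matrices and Whitening

The kernel matrix has entries $K_{il}=\mathbb E_x\,e^{-\mathrm jx^T(\omega_i-\omega_l)}$. Rotation-invariant inputs give radial kernels, including the Gaussian, exponential and Matérn kernels. Shrinking the inputs to zero drives $K$ to the all-ones matrix. This is the *flat limit*.

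Problem (1) depends on the inputs only through the space

$$V=\operatorname{span}\{e_1,\dots,e_M\}\subset L^2(\gamma),\qquad e_m(\omega)=e^{-\mathrm jx_m^T\omega}.$$

Let the coordinates of $z(\omega)\in\mathbb C^M$ form an orthonormal basis of $V$. Replacing the columns of $Z$ by $z_l=z(\omega_l)$ multiplies $Z$ on the left by an invertible matrix, so it leaves (1) unchanged. Given the inputs, these *whitened columns* are i.i.d. with $\mathbb Ezz^H=I_M$.

### 3.2. Main Result: A Threshold Common to All Kernels

**Theorem 3.1.** *Let $d\ge(\ln N)^{3+c}$, and let the input distribution be rotation-invariant with no atom at the origin. Fix $\delta\in(0,1)$.*

1. *If $M\le(1-\delta)M_0$, then $P_{\rm rec}\to0$ for both sign models.*
2. *If $M\ge(1+\delta)M_0$, then $P_{\rm rec}\to1$ for Steinhaus signs.*
3. *If $M\ge(2+\delta)M_0$, then $P_{\rm rec}\to1$ for Rademacher signs.*

All proofs are in Section 6. The next result shows that every factor between one and two occurs for Rademacher signs.

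**Theorem 3.2.** *Let $x\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, and let the signs be Rademacher. Suppose that $\sigma^2d\to b\in[0,\infty]$ and that $\ln D/\ln d$ converges to a point of $(q-1,q)$, where $q\ge1$ is an integer. Put*

$$\rho=\frac{\big|\sum_{r\ge q}(-b)^r/r!\big|}{\sum_{r\ge q}b^r/r!},\qquad C_q(b)=\frac{2}{1+\sqrt{1-\rho^2}},\tag{2}$$

*with $\rho=1$ at $b=0$ and $\rho=0$ at $b=\infty$. For fixed $\delta\in(0,1)$, we have $P_{\rm rec}\to1$ if $M\ge(1+\delta)C_q(b)M_0$, and $P_{\rm rec}\to0$ if $M\le(1-\delta)C_q(b)M_0$.*

**Remark 3.1.** These results are asymptotic and concern noiseless recovery with random frequencies and signs. The bound of [1] allows fixed frequencies. Those of [3,4] hold uniformly over signals and allow noise. We claim no stability to noise in the flat limit.

### 3.3. Comparison with Lower Dimensions

**Theorem 3.3.** *Fix $1<a<3$ and $A>0$. Let $d=\lfloor(\ln N)^a\rfloor$, $M\le D(\ln N)^A$ and $x\sim\mathcal N(0,\sigma^2I_d)$. For both sign models,*

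$$\lim_{N\to\infty}\ \limsup_{\sigma\to0}P_{\rm rec}=0.$$

**Example 3.1.** In the dimensions of Theorem 3.3, take $\sigma=1$. With high probability, all off-diagonal entries of $K$ are at most $e^{-d/2}$, so [1] gives recovery from $O(D\ln^2N)$ points. Reducing $\sigma$ therefore raises the sample complexity by more than any power of $\ln N$. For $a>3$ and Steinhaus signs, it does not even change the leading constant.

## 4. Numerical Values

The table evaluates the factor $C_q(b)$ in (2). It does not report simulations.

| | $b=0$ | $b=0.1$ | $b=1$ | $b=\infty$ |
|---|---|---|---|---|
| $q=1$ | 2 | 1.40 | 1.04 | 1 |
| $q=2$ | 2 | 1.48 | 1.08 | 1 |
| $q=3$ | 2 | 1.53 | 1.11 | 1 |

At $b=1$, every off-diagonal entry of $K$ tends to $1/e$. Even so, real signs cost only 4–11% more data than with an ideal kernel.

## 5. Conclusions

Above dimension $(\ln N)^{3+o(1)}$, the conditioning of the kernel matrix does not govern noiseless recovery under the NFF model. To first order, the kernel affects only real signs, and by at most a factor of two. Below that dimension, the flat limit is substantially harder. The behaviour at $d=(\ln N)^{3+o(1)}$ remains open.

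## 6. Appendix

We begin with conventions and two intermediate theorems.

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *w.o.p.* if its complement has negligible probability, and *w.h.p.* if that probability tends to zero. We write $X=O_*(b)$ if $\|X\|_p\le bN^{o(1)}$ for every fixed $p$. In that case, $|X|\le bN^\beta$ w.o.p. for every fixed $\beta>0$.

Adding data points shrinks the feasible set of (1). For Theorems 3.1 and 3.2 we may therefore assume $M\asymp DL$, and we do so in Sections 6.1–6.4.

Regard $\mathbb C^M$ as $\mathbb R^{2M}$ with $\langle a,b\rangle=\operatorname{Re}a^Hb$. Let $\Sigma a=\mathbb E\langle a,z\rangle z$ be the real second-moment operator of $z$. Since $\mathbb Ezz^H=I$, the operator of $\mathrm jz$ is $I-\Sigma$. Thus $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma=M$. We use two properties:

- **(A1)** $a^Hz=O_*(|a|)$, uniformly over deterministic $a$.
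- **(A2)** For every fixed integer $r\ge0$, the forms $\langle z,\Sigma^rz\rangle$ and $\langle\mathrm jz,\Sigma^rz\rangle$ are w.o.p. within $o(M)$ of their means.

**Theorem 6.1.** *Under the assumptions of Theorem 3.1, the whitened column satisfies (A1) and (A2), uniformly over a set of inputs of probability $1-o(1)$.*

The second-moment operator $S$ of $\epsilon_iz_i$ is $\Sigma$ for Rademacher signs and $I/2$ for Steinhaus signs. Define

$$\Sigma_t=t\Sigma+(1-t)(I-\Sigma),\qquad F(t)=\operatorname{tr}(S\Sigma_t^{-1}),\qquad F_*=\inf_{0<t<1}F(t).$$

**Theorem 6.2.** *Consider any i.i.d. columns with $\mathbb Ezz^H=I$ that satisfy (A1) and (A2). Fix $\delta\in(0,1)$. Then $P_{\rm rec}\to1$ if $F_*\ge2(1+\delta)M_0$, and $P_{\rm rec}\to0$ if $F_*\le2(1-\delta)M_0$.*

### 6.1. Two Lemmas on Gram Matrices

Estimates of this kind for independent columns appear in [14,15]. We need versions that tolerate moment constants of size $N^{o(1)}$.

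**Lemma 6.1.** *Let $Y$ have $n$ i.i.d. real columns $y_i$, where $N^c\le n\le N$, $\mathbb Ey_iy_i^T\preceq I$, and $a^Ty_i=O_*(|a|)$ uniformly.*

*(i) For deterministic $v$, we have $|Y^Tv|^2\le2n|v|^2$ w.o.p.*

*(ii) If $\mathbb E\max_i|y_i|^2\le R$ and $R\ge nL^\beta$ for a fixed $\beta>0$, then $\mathbb E\|\operatorname{off}(Y^THY)\|=o(R)$ for every deterministic $H$ with $\|H\|\le1$.*

*Proof.* The Marcinkiewicz–Zygmund inequality gives $|Y^Tv|^2-\mathbb E|Y^Tv|^2=O_*(\sqrt n|v|^2)$. This proves (i). Using fourth moments, it also gives, for any $n$ deterministic vectors,

$$\mathbb E\max_i|Y^Tv_i|^2\le2n\max_i|v_i|^2.\tag{3}$$

Put $X(B)=\mathbb E\|BY\|^2$, $R(B)=\mathbb E\max_i|By_i|^2$ and $\vartheta=L^{\beta/2}$. Rudelson's inequality [14, Thm. 5.48] gives

$$X(B)\le C\big(\vartheta n\|B\|^2+bR(B)\big)\quad\text{for all }B,\tag{4}$$

with $b=L$. We reduce $b$ by iteration.

Splitting the indices at random gives $\mathbb E\|\operatorname{off}(Y^THY)\|\le4\mathbb E\|Y'^THY\|$, where $Y'$ is an independent copy. Let $\|B\|=1$. Apply (4) conditionally to $Y'^TB^TB$, and then use (3):

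$$X(B)\le R(B)+C\sqrt{\vartheta nX(B)+bnR(B)}\le\tfrac12X(B)+C'\big(\vartheta n+(1+b/\vartheta)R(B)\big).$$

So (4) holds with $\max(1,b/\vartheta)$ in place of $b$ and a larger constant. After $\lceil2/\beta\rceil$ steps it holds with $b=1$.

Taking $B=I$ gives $\mathbb E\|Y\|^2\le CR$. Taking $B=Y'^TH$ then gives $\mathbb E\|Y'^THY\|^2\le C\vartheta nR=o(R^2)$. ∎

**Lemma 6.2.** *Let $Y$ have at most $N$ i.i.d. columns in $\mathbb C^M$ that satisfy (A1). Suppose that w.h.p. all their squared norms are $(1+o(1))M$. Fix $\beta\in(0,c)$ and put $s=\lfloor MN^{-\beta}\rfloor$. Then w.h.p. $|h|\le C\|h\|_1/\sqrt s$ for all $h\in\ker Y$.*

*Proof.* We reduce to flat vectors, as in [16]. Put $y_I=\sum_{i\in I}y_i$. Let $\Theta$ be the maximum of $|y_I^Hy_J|/\sqrt{|I||J|}$ over disjoint non-empty sets of size at most $s$. Splitting $I$ at random shows that $|y_I|^2\le2(M+\Theta)|I|$.

Call $l\notin I$ exceptional for $I$ if $|y_I^Hy_l|>N^{\beta/4}|y_I|$. Given $y_I$, these events are independent, each with probability at most $N^{-9}$. The probability that some $I$ of size $r$ has at least $r/4$ exceptional indices is at most $N^r(N^{-8})^{r/4}=N^{-r}$. So w.h.p. this happens for no $I$.

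Take a maximizing pair with $|I|\le|J|$, and split $J$ into its exceptional indices and the rest. This gives

$$\Theta\le\Theta/2+N^{\beta/4}\sqrt{2s(M+\Theta)},$$

so $\Theta\le CMN^{-\beta/4}$.

A non-negative $s$-sparse unit vector is a combination $\sum c_i1_{I_i}$ of its level sets, with $c_i\ge0$ and $\sum c_i\sqrt{|I_i|}\le C\sqrt L$. Hence $|(Yv)^HYw|\le CL\Theta=o(M)$ for all disjointly supported complex $s$-sparse unit vectors $v,w$. By another random split, the restricted isometry constant of order $s$ of $Y/\sqrt M$ tends to zero. The claim is the standard consequence of this [13, Thm. 6.13 and Prop. 2.3]. ∎

### 6.2. Proof of Theorem 6.1

Write $x_m=s_mu_m$ and condition on the lengths $s_m>0$. The directions $u_m$ are i.i.d. and uniform on the sphere. All estimates below are uniform in the lengths.

Put $\ell=L^{1+c/4}$, so that $\ell^3=o(d)$ and $e^{-\ell}$ is negligible. W.o.p.,

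$$|u_m^Tu_{m'}|\le\mu:=\sqrt{\ell/d}\le1/L\qquad(m\ne m').$$

Let $H_r$ be the orthonormal Hermite polynomials. We use the following Gaussian facts [17].

- *Hypercontractivity.* If $f_r$ are the Hermite components of $f$, then $\|f\|_p^2\le\sum_r(p-1)^r\|f_r\|_2^2$.
- *Mehler's formula.* For unit vectors, $\mathbb E[H_r(u^T\omega)\mid v^T\omega]=(u^Tv)^rH_r(v^T\omega)$.
- *The Maurey–Pisier inequality.* For convex $\Phi$, $\mathbb E\Phi(f-\mathbb Ef)\le\mathbb E\Phi(\frac\pi2\nabla f(\omega)^T\omega')$, where $\omega'$ is an independent copy of $\omega$.

The last inequality gives $\|f-\mathbb Ef\|_p\le C\sqrt p\,\||\nabla f|\|_p$. With $\Phi(x)=(|x|-2\Lambda\sqrt\ell)_+$ and Cauchy–Schwarz, it also gives the following whenever $\mathbb E|\nabla f|^2\le N^{O(1)}$:

$$|\nabla f|\le\Lambda\ \text{ w.o.p.}\quad\Longrightarrow\quad|f-\mathbb Ef|\le2\Lambda\sqrt\ell+1\ \text{ w.o.p.}\tag{5}$$

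**Step 1: One variable.** We have $e^{-\mathrm jst}=e^{-s^2/2}\sum_n(-\mathrm js)^nH_n(t)/\sqrt{n!}$. The part of degree at least $r$ has squared norm $w_r=\mathbb P(\mathrm{Poisson}(s^2)\ge r)$. Let $\phi_{s,r}$ be that part divided by $\sqrt{w_r}$. For all $s>0$ and $r\ge1$,

$$\|\phi_{s,r}\|_p\le C_p^r,\qquad\|\phi'_{s,r}\|_2^2\le s^2+r,\qquad\|\phi'_{s,r}\|_p\le C_p^r\sqrt{s^2+r}.\tag{6}$$

Indeed, if $s^2\le r$, hypercontractivity gives $\|\phi_{s,r}\|_p^2\le p^re^{ps^2}\le(pe^p)^r$. If $s^2>r$, then $w_r\ge1/2$, and the removed polynomial has $L^p$-norm at most $p^{r/2}$. The other two bounds follow from $\phi'_{s,r}=-\mathrm js\sqrt{w_{r-1}/w_r}\,\phi_{s,r-1}$ and $s^2w_{r-1}\le(s^2+r)w_r$.

**Step 2: Property (A1).** Let $r=\lceil L/\sqrt{\ln L}\rceil$. For every fixed $C$, we have $C^r=N^{o(1)}$, and $(C\mu)^r$ is negligible. Write a unit vector $f\in V$ as

$$f=f_0+\sum_mb_m\chi_m,\qquad f_0\in\mathcal P_{r-1},\quad\chi_m=\phi_{s_m,r}(u_m^T\omega).$$

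The two parts are orthogonal, and $f_0=O_*(1)$ by hypercontractivity. Distinct $\chi_m$ have correlation at most $\mu^r$, so $|b|\le2$.

Expand $\mathbb E|\sum b_m\chi_m|^{2p}$ for an integer $p$. The terms in which every index is repeated sum to at most $N^{o(1)}$, by (6) and Hölder's inequality.

Suppose instead that an index $m$ occurs exactly once. The projection of $u_m$ onto the span of the other directions in that term has length at most $2\sqrt p\,\mu$. By Mehler's formula, the conditional expectation of $\chi_m$ given the components of $\omega$ along those directions has norm at most $(2\sqrt p\,\mu)^r$. The term is therefore negligible. There are at most $M^{2p}$ such terms, which proves (A1).

**Step 3: Splitting at a lower degree.** Let $k$ be the largest integer with $n_{k-1}\le M/\ell^2$. Then $1\le k=O(L/\ln L)$. The spherical harmonics of degree $k+1$ have dimension

$$R\sim n_{k+1}\ge\frac{d}{k+1}\cdot\frac{M}{\ell^2}\ge ML^{c/2}.$$

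Apply Lemma 6.1 to an orthonormal basis of these harmonics evaluated at $u_1,\dots,u_M$. Its moment hypothesis follows from Gaussian hypercontractivity and homogeneity. We obtain $\|[Q_{k+1}(u_m^Tu_{m'})]-I\|=o(1)$ w.h.p., where $Q_r$ is the Gegenbauer polynomial with $Q_r(1)=1$.

Each $Q_r$ is a positive semidefinite kernel, and

$$tQ_r=\frac{d-2+r}{d-2+2r}Q_{r+1}+\frac{r}{d-2+2r}Q_{r-1}.$$

Thus $t^{k+1}$ is a non-negative combination of the $Q_r$ with top coefficient $1-O(k^2/d)$. It follows that $[(u_m^Tu_{m'})^r]\succeq I/2$ for $r=k+1$. The Schur product theorem extends this to all $r>k$.

Summing over degrees, the functions $\psi_m=\phi_{s_m,k+1}(u_m^T\omega)$ have Gram matrix at least $I/2$. Hence every $f\in V$ has the form

$$f=f_0+\sum_mb_m\psi_m,\qquad f_0\in\mathcal P_k,\quad\|f_0\|_2\le\|f\|_2,\quad|b|\le2\|f\|_2.\tag{7}$$

**Step 4: Long inputs.** Call $m$ *long* if $s_m^2>\ell$, and *short* otherwise. For long $m$, the following are negligible:

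- the norm of the projection of $e_m$ onto $\mathcal P_k$, by the Poisson tail bound;
- $|\mathbb E[e_m\mid u_{m'}^T\omega]|\le e^{-\ell(1-\mu^2)/2}$ for $m'\neq m$;
- $\mathbb Ee_m^2$.

Let $z'$ list an orthonormal basis of the span of the short $e_m$, and let $e''$ list the long $e_m$. By (7), we may take $z=(I+\Delta)[z';e'']$ with $\|\Delta\|$ negligible. Moreover, $\Sigma=\Sigma'\oplus\frac12I$ up to a negligible error, where $\Sigma'$ is the operator of $z'$.

The norm $|e''|$ is constant. For (A2), it therefore suffices to show that $\langle z',Hz'\rangle$ is w.o.p. within $o(M)$ of its mean, for each real-linear contraction $H$ that does not depend on $\omega$.

**Step 5: Short inputs.** Let $h_r$ list an orthonormal basis of $\mathcal P_r$. For a unit vector $v$, the map $\partial_v:\mathcal P_r\to\mathcal P_{r-1}$ has norm $\sqrt r$. Hence $|\partial_vh_r|\le\sqrt r\,|h_{r-1}|$ pointwise.

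By (7), $z'=B_1h_k+B_2(\psi_m)_{m\text{ short}}$ with $\|B_1\|\le1$ and $\|B_2\|\le2$. Therefore

$$\sup_{|v|=1}|\partial_vz'|\le\sqrt k\,|h_{k-1}|+2\|\Gamma\|^{1/2},\qquad\Gamma=\sum_{m\text{ short}}|\phi'_{s_m,k+1}(u_m^T\omega)|^2u_mu_m^T.\tag{8}$$

For the first term, put $a_r=\||h_r|\|_\ell/\sqrt{n_r}$. The Maurey–Pisier inequality and $n_{r-1}/n_r\le r/d$ give $a_r\le1+Cr\sqrt{\ell/d}\,a_{r-1}$. By induction, $a_r\le2$ for $r\le k$. So w.o.p. $k|h_{k-1}|^2\le CkM/\ell^2=o(M/\ell)$.

For the second term, fix $\omega$ with $\big||\omega|^2/d-1\big|\le\sqrt{\ell/d}$, which holds w.o.p., and use the randomness of the directions. The variable $t=u_m^T\omega$ has density at most $C\exp(-(d-3)t^2/(2|\omega|^2))$. Because $\ell^3=o(d)$, this is at most a constant times the standard normal density on $t^2\le\ell$.

Discard the summands of $\Gamma$ with $t^2>\ell$; w.o.p. there are none. By symmetry about $\omega$ and (6), each truncated summand has a mean of norm at most $C\ell^2/d$. The centered sum has Frobenius norm $O_*(\sqrt M)$, by (6) and the Hilbert-space Marcinkiewicz–Zygmund inequality. Thus, w.o.p.,

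$$\|\Gamma\|\le CM\ell^2/d+M^{2/3}=o(M/\ell).$$

By Markov's inequality, for all but a negligible fraction of inputs this bound holds w.o.p. in $\omega$.

So (8) is $o(\sqrt{M/\ell})$ w.o.p., and its moments are polynomially bounded. Applying (5) to $|z'|$ gives $|z'|\le2\sqrt M$ w.o.p. Applying (5) to $\langle z',Hz'\rangle$ then gives a deviation of $o(M)$. ∎

### 6.3. Proof of Theorem 6.2

Fix $\eta>0$, small in terms of $\delta$. Let $t$ minimize $F$ on $[\eta,1-\eta]$, and write $F=F(t)$, $T=\Sigma_t^{-1}$ and $G=TST$. Then $I\preceq T\preceq I/\eta$, and

$$M\le F_*\le F\le2M,\qquad F\le F_*/(1-\eta).\tag{9}$$

The upper bound $2M$ is $F(1/2)$. The last bound holds because $\Sigma_{1-\eta}\succeq(1-\eta)\Sigma_{t'}$ for $t'>1-\eta$, and symmetrically for $t'<\eta$.

For Steinhaus signs, $\operatorname{tr}\Sigma_t=M$ and Jensen's inequality give $F_*=2M$. In that case we take $t=1/2$ and $T=2I$. In both sign models, $T$ commutes with multiplication by $\epsilon_i$.

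Put $v_1=\operatorname{tr}(G\Sigma)$ and $v_2=\operatorname{tr}(G(I-\Sigma))$. Then $tv_1+(1-t)v_2=F$ and $F'(t)=v_2-v_1$. Optimality of $t$, whether interior or at an endpoint, gives $\max(v_1,v_2)\le F/(1-\eta)$.

The operators $T$ and $G$ are uniformly bounded Lipschitz functions of $\Sigma$, and conjugation by $\mathrm j$ replaces $\Sigma$ by $I-\Sigma$. By polynomial approximation, (A2) applies to all these operators. Also $\mathbb E\langle\mathrm jz,g(\Sigma)z\rangle=0$ for real $g$, since $g(\Sigma)\Sigma$ is symmetric and multiplication by $\mathrm j$ is antisymmetric. Therefore, w.o.p.,

$$|z|^2=M+o(M),\qquad z^H(Tz)=F+o(M),\qquad\max_\alpha\,\langle e^{\mathrm j\alpha}z,Ge^{\mathrm j\alpha}z\rangle\le(1+2\eta)F.\tag{10}$$

Call a vector *regular* if its squared norm is at most $2M$ and it satisfies the last inequality in (10). Put $\zeta_i=\epsilon_iz_i$ for $i\in\mathcal D$.

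**Recovery.** Let $A=[z_i]_{i\in\mathcal D}$ and $E=[z_i^H(Tz_{i'})/F]_{i,i'\in\mathcal D}-I$. By Lemma 6.1 and (10), w.h.p.,

$$\|A^HA/M-I\|=o(1),\qquad\|E\|=o(1),\qquad\max_{l\notin\mathcal D}|A^Hz_l|^2\le CDM.\tag{11}$$

Define

$$a_0=\frac1F\sum_{i\in\mathcal D}T\zeta_i,\qquad a_1=-A(A^HA)^{-1}E\epsilon,\qquad a=a_0+a_1.$$

Then $A^Ha=\epsilon$. Given the columns, $z_l^Ha_1$ is a linear form in $\epsilon$. For $l\notin\mathcal D$, its coefficients have squared norm $o(D/M)=o(1/L)$. Hoeffding's inequality gives $\max_{l\notin\mathcal D}|z_l^Ha_1|=o(1)$ w.h.p.

Now condition only on a regular $z_l$ with $l\notin\mathcal D$. Then $\langle e^{\mathrm j\alpha}z_l,a_0\rangle$ is a sum of independent symmetric variables of size $O_*(M^{-1/2})$. Its variance is at most $(1+2\eta)D/F$. Truncate the summands at $M^{-1/3}$ and apply Bernstein's inequality on a finite net of angles:

$$\mathbb P(|z_l^Ha_0|>1-\eta)\le C_\eta\exp\Big(-(1-O(\eta))\frac F{2D}\Big)\le C_\eta(D/N)^{1+\delta/2}.$$

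The same argument gives $|z_l^Ha_0|\le L$ w.o.p. Put $\beta=c\delta/8$. By Markov's inequality, w.h.p. at most $DN^{-2\beta}$ indices $l\notin\mathcal D$ have $|z_l^Ha_0|>1-\eta$.

We control these few indices through restricted isometry, in the spirit of [18]. Project the columns outside $\mathcal D$ onto the orthogonal complement of the range of $A$. Given $A$, the projected columns are i.i.d. and satisfy (A1). By (11), their squared norms are $(1+o(1))M$.

Let $h\ne0$ be a null vector of the full matrix, and let $h'$ be its part outside $\mathcal D$. Then $h'\ne0$ because $A$ is injective. Moreover, $h'$ is a null vector of the projected columns, so Lemma 6.2 gives $|h'|\le CN^{\beta/2}M^{-1/2}\|h'\|_1$. Using $A^Ha=\epsilon$,

$$\|\bar\theta+h\|_1-\|\bar\theta\|_1\ge\sum_{l\notin\mathcal D}(1-|z_l^Ha|)\,|h_l|\ge\frac\eta2\|h'\|_1-2L\sqrt{DN^{-2\beta}}\,|h'|>0.$$

Hence $\bar\theta$ is the unique minimizer.

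**Failure.** It suffices to find, w.h.p., a vector $v$ with

$$\sum_{l\notin\mathcal D}v_lz_l=\bar\zeta:=\frac1D\sum_{i\in\mathcal D}\zeta_i,\qquad\|v\|_1<1.\tag{12}$$

A small step along the null vector $[-\epsilon/D;v]$ then decreases the $\ell_1$-norm.

Let $u$ be independent of $z$, uniform on $\pm1$ with probability $t$ and uniform on $\pm\mathrm j$ otherwise. The vector $y=uz$ is centered, with second-moment operator $T^{-1}$. Let $\chi(y)$ indicate that $y$ is regular. With $\lambda=1+\eta$, form the Riesz product

$$W(y)=\prod_{i\in\mathcal D}(1+X_i(y)),\qquad X_i(y)=\frac\lambda D\langle Ty,\zeta_i\rangle.$$

Its affine part satisfies $\mathbb E_y[(1+\sum_iX_i)\,y]=\lambda\bar\zeta$. Inserting $\chi$ changes this negligibly.

Let $W_2=W-1-\sum_iX_i$. For independent $y,y'$, put $g=\lambda^2\langle y,Gy'\rangle/D$. Then

$$\mathbb E_\zeta W(y)W(y')=(1+g/D)^D,\qquad|\mathbb E_\zeta W_2(y)W_2(y')|=|(1+g/D)^D-1-g|\le g^2e^{|g|}.$$

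By (A1), $g=O_*(D^{-1/2})$ and $\langle y,y'\rangle=O_*(\sqrt M)$. For regular $y,y'$, including $y=y'$, the hypothesis and (9) give

$$|g|\le2(1-3\delta/4)\ln(N/D).\tag{13}$$

In particular, $e^{|g|}\le N^2$ for regular pairs, while $|g|\le1$ w.o.p. Integrating over $y,y'$ gives

$$\mathbb E_\zeta\big|\mathbb E_y[\chi Wy]-\lambda\bar\zeta\big|^2\le N^{o(1)}D^{-1/2},\qquad\mathbb E_\zeta\big(\mathbb E_y[\chi W]-1\big)^2=o(1).\tag{14}$$

For $0\le\kappa\le1$ and real $x$,

$$|1+x|^{1+\kappa}\le1+(1+\kappa)x+\tfrac12\kappa(1+\kappa)x^2+C|x|^3.$$

For regular $y$, we have $\sum_i\mathbb E_\zeta|X_i|^3=o(1)$. Together with (13), this gives

$$\mathbb E_\zeta|W|^{1+\kappa}\le(1+o(1))(N/D)^{\kappa(1+\kappa)(1-3\delta/4)}.\tag{15}$$

At $\kappa=0$, this shows that $\mathbb E\chi(|W|-W)=o(1)$. By (14), $\mathbb E_y\chi|W|\to1$ in probability. At $\kappa=\delta/8$, it shows that

$$\mathbb E\,\chi|W|1_{|W|>w}\le2N^{-c\delta^2/64},\qquad w=(N/D)^{1-\delta/2}.$$

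Put $\widehat W=\chi W1_{|W|\le w}$. To bound the effect of this truncation on the vector mean, test against a unit vector $a$ and split according to whether $|\langle a,y\rangle|\le N^{c\delta^2/128}$. The first part is polynomially small w.h.p., by the last display. The second is negligible, by (A1), Cauchy–Schwarz and $\mathbb E\chi W^2\le N^2$. Both bounds are uniform in $a$. Hence, in probability,

$$\big|\mathbb E_y[\widehat Wy]-\lambda\bar\zeta\big|\to0,\qquad\mathbb E_y|\widehat W|\to1.$$

Take independent copies $u_l$ of $u$, and set

$$v_l=\frac{u_l\widehat W(u_lz_l)}{\lambda(N-D)},\qquad l\notin\mathcal D.$$

Given the $\zeta_i$, the variances of $\sum v_lz_l$ and of $\|v\|_1$ are at most $C(Mw/N)\,\mathbb E_y|\widehat W|$, which tends to zero. Thus $\|v\|_1\to1/\lambda$, and the residual $r=\bar\zeta-\sum v_lz_l$ satisfies $|r|\to0$.

Finally, $|z|^2\le2M$ w.o.p. and $N/M\ge N^{c/2}$. The matrix Chernoff inequality gives $\sum_{l\notin\mathcal D}z_lz_l^H\succeq\frac{N-D}2I$ w.h.p. The least-norm representation of $r$ by these columns therefore has $\ell_1$-norm at most $\sqrt2\,|r|$. Adding it to $v$ proves (12). ∎

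### 6.4. Combining Theorems 6.1 and 6.2

Condition on the inputs and apply both theorems. We always have $M\le F_*\le2M$, and $F_*=2M$ for Steinhaus signs. This proves Theorem 3.1.

For Theorem 3.2 we must compute $F_*$. Let $J=\mathbb Ezz^T$, the matrix of the bilinear form $\mathbb Efg$ on $V$. Since $(2\Sigma-I)a=J\bar a$, the eigenvalues of $\Sigma$ are $(1\pm\rho_m)/2$, where the $\rho_m$ are the singular values of $J$.

Now put $\psi_m=\phi_{s_m,q}(u_m^T\omega)$. W.h.p., $s_m^2=(1+o(1))\sigma^2d$ for all $m$. Hence $\mathbb E\psi_m^2\to(-1)^q\rho$ uniformly in $m$. By Mehler's formula, the off-diagonal parts of $\mathbb E\psi\psi^H$ and $\mathbb E\psi\psi^T$ have squared Frobenius norm at most $M^2\mu^{2q}=o(M)$. They therefore have norm $o(1)$ on a common subspace of codimension $o(M)$. Requiring $f\perp\mathcal P_{q-1}$ removes at most $n_{q-1}=o(M)$ further dimensions.

We obtain a subspace of $V$ of codimension $o(M)$ whose elements $f=\sum b_m\psi_m$ and $g=\sum b'_m\psi_m$ satisfy

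$$\|f\|_2=(1+o(1))|b|,\qquad\mathbb Efg=(-1)^q\rho\,b^Tb'+o(|b||b'|).$$

All singular values of the form $b^Tb'$ on $\mathbb C^M$ equal one. By interlacing, all but $o(M)$ of the $\rho_m$ equal $\rho+o(1)$. With $\tau=2t-1$, it follows that

$$\frac{F(t)}M\to\frac{1+\rho}{1+\tau\rho}+\frac{1-\rho}{1-\tau\rho},$$

uniformly on $[\eta,1-\eta]$.

The denominators sum to two, so Cauchy–Schwarz bounds the right side below by $1+\sqrt{1-\rho^2}$. Equality holds at $\tau=1/(1+\sqrt{1-\rho^2})$, as a limit when $\rho=1$. Letting $\eta\to0$ in (9) gives $F_*/M\to2/C_q(b)$. Theorem 6.2 now gives Theorem 3.2. ∎

### 6.5. Proof of Theorem 3.3

By monotonicity, take $M=\lceil DL^A\rceil$. Let $k$ be the least integer with $n_k\ge M$. Then $k\asymp L/\ln L$ and $n_k\le(d+1)M$.

Call $f$ a *certificate* if $f(\omega_i)=\epsilon_i$ for $i\in\mathcal D$ and $|f(\omega_l)|\le1$ for all $l$. If $\bar\theta$ minimizes (1), convex duality gives a certificate of the form $\sum_ma_me^{\mathrm jx_m^T\omega}$.

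**Reduction to polynomials.** Write $x_m=\sigma g_m$, and fix the $g_m$, the frequencies and the signs. Almost surely, evaluation of $\mathcal P_k$ at the $g_m$ is surjective, and evaluation at the $\omega_l$ is injective. On the frequencies, the degree-$k$ Taylor polynomial of the exponential sum therefore has norm at least $c_1\sigma^k|a|$ for $\sigma\le1$. The remainder has norm at most $C_1\sigma^{k+1}|a|$. The positive constants $c_1,C_1$ do not depend on $\sigma$.

If certificates exist along a sequence $\sigma\to0$, their remainders thus tend to zero, and a subsequence gives a certificate in $\mathcal P_k$. By Fatou's lemma, it suffices to show that w.h.p. $\mathcal P_k$ contains no certificate.

**Boundedness under a wider Gaussian.** The sets $\{g>1\}$ with real $g\in\mathcal P_k$ have VC dimension at most $n_k+1$. By the $\varepsilon$-net theorem [19], w.h.p. the frequencies meet every such set of measure at least $Cn_kL/N$. So every polynomial certificate belongs to the deterministic class

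$$\mathcal F=\{f\in\mathcal P_k:\ \gamma(|f|>2)\le N^{-c/2}\}.$$

For $f\in\mathcal F$, hypercontractivity gives $\|f\|_2^2\le4+N^{-c/4}3^k\|f\|_2^2$. Hence $\|f\|_2\le3$.

Let $\nu=\mathcal N(0,(1+\xi)I_d)$ with $\xi=\sqrt{cL/(8d)}$. Then $\|d\nu/d\gamma\|_2^2=(1-\xi^2)^{-d/2}\le N^{c/8}$. By Hölder's inequality and hypercontractivity,

$$\|f\|_{L^2(\nu)}^2\le4+N^{c/16}\,\|f\|_8^2\,N^{-c/8}\le9.\tag{16}$$

**Damping of the high harmonics.** Decompose $\mathcal P_k=\bigoplus_{r\le k}\mathcal U_r$. Here $\mathcal U_r$ is spanned by the products $g(|\omega|^2)Y(\omega)$, with $Y$ homogeneous and harmonic of degree $r$ and $\deg g\le(k-r)/2$. Products with orthogonal harmonics are orthogonal under both $\gamma$ and $\nu$. Moreover,

$$\frac{\|gY\|^2_{L^2(\nu)}}{\|gY\|^2_{L^2(\gamma)}}=(1+\xi)^r\,\frac{\mathbb E|g((1+\xi)X)|^2}{\mathbb E|g(X)|^2},\qquad X\sim\chi^2_{d+2r}.$$

Fix an integer $r_0$ with $(a-1)(r_0-1)>A+1$. For $r>k-r_0$, the degree of $g$ is bounded, and the last fraction is at least $d^{-C}$. To see this, expand $g$ in the standardized version of $X$, whose moments converge to the Gaussian ones. The $L^2$-norm is then comparable to the norm of the coefficient vector. The inverse dilation acts on that vector by a matrix with entries at most $d^{O(1)}$.

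Write $f\in\mathcal F$ as $f_1+f_2$, where $f_1$ collects the components with $r>k-r_0$. By (16),

$$\|f_1\|_2^2\le9d^C(1+\xi)^{-(k-r_0)}.$$

Since $k\xi\asymp L^{(3-a)/2}/\ln L$ and $a<3$, this is smaller than every fixed power of $1/L$. The part $f_2$ has norm at most 3 and lies in a fixed space of dimension at most

$$(k+1)\,n_{k-r_0}\le(k+1)(k/d)^{r_0-1}M=o(D).$$

For any fixed finite-dimensional space $\mathcal U$, expansion in an orthonormal basis gives

$$\mathbb E\sup_{f\in\mathcal U,\ \|f\|_2\le1}\Big|\sum_{i\in\mathcal D}\bar\epsilon_if(\omega_i)\Big|\le\sqrt{D\dim\mathcal U}.$$

Apply this to $f_1$ and $f_2$, using $n_k\le DL^{O(1)}$. We get $\mathbb E\sup_{f\in\mathcal F}|\sum_i\bar\epsilon_if(\omega_i)|=o(D)$. For a certificate this sum equals $D$. By Markov's inequality, w.h.p. there is none. ∎
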